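# Protecting Part of a Message Against Undetected Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the erasure codes of Hayashi and Tan, an undetected error probability of $\exp(-bn^{1-t})$, $0<t\le 1/2$, costs $bn^{1-t}$ nats of message. We ask what it costs when only a short label inside the message, such as one bit, needs this protection. The total error probability is constrained for each value of the label.

For the Gaussian channel with per-codeword power $P$ we answer the question exactly, over all codes. In the moderate deviations and mixed regimes, one protected bit costs $bn^{1-t}/(4(1+P))$ nats to leading order. At every fixed rate $0<R<C$, the best error exponent of that bit is $(1+P-e^{2R})/2$, and erasures allow an undetected error exponent exactly four times as large.

For additive discrete channels with positive transition probabilities and positive dispersion, we give single-letter upper and lower bounds on the cost of one bit near capacity. On the binary symmetric channel with crossover probability $p$, they differ by a factor less than two. They show that the cost per nat of protection is asymptotic to $p/2$ as $p\to0$ and tends to $1/4$ as $p\to1/2$. The converses use dimension-free comparison inequalities for output distributions of codes.

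## I. Introduction

### A. Background

A decoder that may erase, as in Forney's work [2], can make wrong decisions much rarer than failures to decide. Hayashi and Tan [1] quantified this near capacity. On an additive discrete memoryless channel (DMC) with capacity $C$ and dispersion $V$, their codes carry $nC-an^{1-t}$ nats with undetected error probability about $\exp(-bn^{1-t})$. The total error probability behaves as

$$
\Phi\Big(\frac{b-a}{\sqrt V}\Big)\quad(t=\tfrac12),\qquad \exp\Big(-\frac{(a-b)^2}{2V}n^{1-2t}\Big)\quad(t<\tfrac12,\ a>b). \tag{1}
$$

They also showed that this tradeoff is tight for the uniform random ensemble. Each nat of protection thus uses up one nat of message. Related bounds appear in [3]–[5].

In these works every wrong message is equally harmful. Suppose instead that only one bit, say a command flag, is critical. The union bound of [1] then improves by a mere factor of two, since half of the competing codewords carry the wrong flag. Can a code designed for this task pay less, and what is the least it can pay?

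The closest earlier result is due to Borade, Nakiboğlu and Zheng [6]. They showed that, on a DMC with positive entries and no feedback, a special bit in a capacity-achieving code has error exponent zero. This does not tell us how protection grows with the backoff from capacity. Exact tradeoffs are known for special bits with feedback [7] and for one special *message* on the Gaussian channel [8]. The broadcast literature gives inner and outer bounds [9] and ensemble erasure exponents [10]. We know of no earlier tight converse for a special bit below capacity without feedback.

### B. Main Contributions

First, we solve the problem for the Gaussian channel when the label's length is negligible compared with the backoff. It is optimal to spend the energy that the rest of the message does not need on a separate header. Near capacity, one protected bit leads to (1) with $b$ replaced by $b/(4(1+P))$. We also obtain the exact label exponents at every fixed positive rate below capacity, with no exponent demanded of the rest of the message.

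Second, we bound the price of one bit on the additive DMCs of [1]. Here a header can be very wasteful. We place the bit in the composition of the codeword and give each half of the codebook a superposition structure, whose cloud centers can veto a decision for the other half. On the binary symmetric channel (BSC) the veto strictly improves the bound, and the scheme is asymptotically optimal as $p\to0$ and as $p\to1/2$. We do not determine the exact price for a fixed DMC.

Finally, we prove two comparison inequalities. For output laws at divergence $D$ from a product law, transportation arguments such as those of [11], [12] give estimates of order $\sqrt{nD}$. We need order $D$, with the right constant. The Gaussian inequality adapts Eldan and Lee's idea [13] of perturbing Föllmer's drift and using semi-log-convexity; see also [14]. The discrete one uses a sequential coupling in the manner of Marton [17].

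### C. Paper Organization

Section II formulates the problem, Section III states the results, and Section IV proves them. Section V lists open questions. The comparison inequalities are in the appendices.

## II. Notation and Problem Setting

### A. Channels

Logarithms are natural, and $\Phi$ is the standard normal distribution function. An inequality between measures is meant on every measurable set.

The *Gaussian channel* is $Y^n=\mathbf x+Z^n$, where $Z^n\sim\mathcal N(0,I)$ and each codeword satisfies $|\mathbf x|^2\le nP$. Here

$$C=C(P)=\tfrac12\log(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}.$$

An *additive DMC* is $W(y|x)=P_Z(y-x)$ on $\mathbb Z_d$. As in [1], we assume $w:=\min P_Z>0$ and $V:=\operatorname{Var}\log P_Z(Z)>0$. Its capacity is $C=\log d-H(P_Z)$. We write $Q$ for the uniform law on $\mathbb Z_d$ and $W_x=W(\cdot|x)$.

### B. Codes with a Protected Label

The message is a uniformly distributed pair $(S,J)$, with *label* $S\in\{1,\dots,K\}$ and *payload* $J\in\{1,\dots,M\}$. The decoder outputs $(\hat S,\hat J)$, where $\hat S=0$ denotes an erasure. The total error probability is

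$$\epsilon_n:=\max_s\Pr[(\hat S,\hat J)\ne(S,J)\mid S=s].$$

The maximum prevents a code from abandoning one value of the label. Let $F_s$ be the output law given $S=s$, and let $\mathcal D_s$ be the region where $\hat S=s$.

### C. Asymptotic Regimes

Each regime has a scale $N$ and a requirement on $\epsilon_n$.

| Regime | $N$ | $\log M$ | Requirement |
|---|---|---|---|
| Mixed, $t=\frac12$ | $\sqrt n$ | $nC-aN$ | $\limsup\epsilon_n\le\Phi(-z/\sqrt V)$, with $z\in\mathbb R$ |
| Moderate, $0<t<\frac12$ | $n^{1-t}$ | $nC-aN$ | $\liminf(-n^{2t-1}\log\epsilon_n)\ge z^2/(2V)$, with $z>0$ |
| Fixed rate, $0<R<C$ | $n$ | $nR$ | $\limsup\epsilon_n\le\epsilon$, with $0\le\epsilon<1$ |

We call the first two the *near-capacity regimes*. There we assume that the *reserve* $\Delta:=a-z$ is positive.

Either $K\ge2$ is fixed and $\chi:=K/(K-1)$, or $K\to\infty$ with $\log K=o(N)$ and $\chi:=1$. A sequence of codes meeting the requirement *achieves* $(b_0,b)$, where $0\le b_0\le b$, if

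$$\Pr[\hat S\ne S]\le e^{-b_0N+o(N)},\qquad \Pr[\hat S\notin\{0,S\}]\le e^{-bN+o(N)}.$$

Limits of achieved pairs are *attainable*. In this notation, (1) protects the whole message with $b=\Delta$.

## III. Main Results

### A. Direct Results

For the Gaussian channel, define the *spare energy*

$$E:=\begin{cases}2(1+P)\Delta&\text{near capacity},\\ 1+P-e^{2R}&\text{at fixed rate.}\end{cases}$$

**Theorem 1 (Gaussian Direct).** *In each of the three regimes, a pair $0\le b_0\le b$ is attainable if*

$$\sqrt{b_0}+\sqrt b\le\sqrt{\chi E}. \tag{2}$$

For an additive DMC, let $X$ be uniform with output $Y$. Call $\phi$ *admissible* if $\phi(Y)=\mathbb E[f(X)|Y]$ for some $f$ of mean zero, and $\mathbb E\phi(Y)^2=1$. For a finite-valued $U$ with $U-X-Y$, write $\imath(u;y)=\log[P_{Y|U}(y|u)/P_Y(y)]$. Set

$$v(\phi):=\inf_{U,\ \lambda\ge0}\mathbb E\operatorname{Var}\big[\phi(Y)+\lambda\,\imath(U;Y)\,\big|\,U,X\big],\qquad \overline\kappa:=\tfrac14\inf_{\phi\text{ admissible}}\max\{v(\phi),v(-\phi)\}.$$

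**Theorem 2 (Additive DMC Direct).** *For $K=2$, in both near-capacity regimes, $(0,\Delta/\overline\kappa)$ is attainable.*

Taking $\lambda=0$ gives $\overline\kappa\le(1-\rho^2)/4$, where $\rho$ is the maximal correlation of $X$ and $Y$. So one bit always costs less than a quarter of the price in (1).

### B. Converse Results for Arbitrary Codes

**Theorem 3 (Gaussian Converse).** *In each of the three regimes, every attainable pair satisfies (2).*

For an additive DMC, define

$$\underline\kappa:=\inf_{\xi,\ r\ne\xi W}\ \frac{D(\xi W\|Q)+D(r\|Q)}{2\min_{T:\ \xi WT=r}D(WT\|W\mid\xi)}. \tag{3}$$

Here $\xi$ is an input law, $r$ is an output law, and $T$ is a stochastic matrix applied to the output.

**Theorem 4 (Additive DMC Converse).** *We have $\underline\kappa\ge w^3/8$. For $K=2$, in both near-capacity regimes, every attainable pair satisfies $b\le\Delta/\underline\kappa$.*

### C. The Price of Protection

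Solving (2) in each regime gives the following.

**Corollary 5 (Gaussian Channel).** *Let $\kappa=1/(2\chi(1+P))$, which equals $1/(4(1+P))$ for one bit.*

1. *In the mixed regime, the infimum of $\limsup\epsilon_n$ over codes with undetected label exponent at least $b>0$ is $\Phi((\kappa b-a)/\sqrt V)$.*
2. *In the moderate regime with $a>\kappa b$, the supremum of the total error exponent over such codes is $(a-\kappa b)^2/(2V)$.*
3. *At fixed rate $0<R<C$ with $K=2$, the best label error exponent without erasures is $(1+P-e^{2R})/2$. With erasures, the best undetected label exponent is $2(1+P-e^{2R})$.*

**Corollary 6 (BSC).** *Let $0<p<1/2$ and $K=2$. In either near-capacity regime, let $b^*$ be the largest attainable $b$, and put $\kappa=\Delta/b^*$. Then*

$$\frac{p(1-p)}{1+(1-2p)^2}\le\kappa<p(1-p). \tag{4}$$

*Moreover, $\kappa\sim p/2$ as $p\to0$ and $\kappa\to1/4$ as $p\to1/2$, uniformly in the parameters of the regime.*

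The Gaussian price of one bit is $(1-\rho^2)/4$ with $\rho^2=P/(1+P)$. On the BSC the same expression equals $p(1-p)$. The strict inequality in (4) shows that this formula does not carry over.

A repetition header on the BSC has price $C/((1-2p)\log\frac{1-p}p)$. For small $p$ this is of order $1/\log(1/p)$, far above the optimum.

## IV. Proofs of the Main Results

### A. Two Preliminary Lemmas

Call a sequence *negligible* if it is $\exp(-\omega(n^{1-2t}))$. For example, $e^{-cN}$ is negligible for every $c>0$.

**Lemma 7.** *Let $\Sigma_n$ be a centered sum of $n+o(n)$ independent variables with a uniformly bounded two-sided exponential moment, and suppose $\operatorname{Var}\Sigma_n=nV+o(n)$. In either near-capacity regime, for each $\eta>0$:*

*(i) $\Pr[\Sigma_n\le-(z+\eta)N]$ plus any negligible sequence meets the requirement.*

*(ii) If $\epsilon_n$ meets the requirement, then $\Pr[\Sigma_n\le-(z-\eta)N]-\epsilon_n\ge e^{-o(N)}$.*

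*Proof.* For $t=1/2$, use the central limit theorem. For $t<1/2$, use the moderate deviations estimate [18, Ch. VIII]

$$\log\Pr[\Sigma_n\le-xN]\sim-\frac{x^2}{2V}n^{1-2t}\qquad(x>0),$$

together with $n^{1-2t}=o(N)$. ∎

**Lemma 8.** *Fix a code and a reference output law $Q_n$ with positive density. Let $\imath(\mathbf x;\mathbf y)=\log\frac{dW^n(\cdot|\mathbf x)}{dQ_n}(\mathbf y)$, and suppose that*

$$q:=\Pr[\imath(X^n;Y^n)\le\gamma\mid S=s]-\epsilon_n>0.$$

*Then there is a probability law $\tilde P_s\le q^{-1}P_{X^nY^n|S=s}$ whose output marginal $\pi_s$ satisfies*

$$\pi_s(\mathcal D_s)=1,\qquad \pi_s\le q^{-1}F_s,\qquad \pi_s\le\frac{e^\gamma}{qM}Q_n.$$

*Proof.* Given $S=s$, condition on correct decoding and on $\imath\le\gamma$. This event has probability at least $q$, which gives all claims but the last. For each output, only the decoded payload contributes to the event. Its contribution to the density with respect to $Q_n$ is at most $e^\gamma/M$. ∎

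### B. Proof of Theorem 1

Fix $0<E'<E$ and $0<b_0<\chi E'/4$. Choose unit vectors $e_1,\dots,e_K\in\mathbb R^m$, with $m=o(N)$, such that $|e_s-e_{s'}|^2\ge2\chi-o(1)$ for $s\ne s'$. For fixed $K$, take a regular simplex. Otherwise choose $m$ with $\log K=o(m)$ and take normalized random sign vectors, which work by Hoeffding's inequality and a union bound.

Send the header $\sqrt{NE'}\,e_s$ in the first $m$ channel uses. Decide $s$ if the received header is within $\sqrt{2b_0N}$ of this point, and erase if there is no such $s$. These balls are disjoint for large $n$. Since $\Pr[|Z^m|\ge\sqrt m+x]\le e^{-x^2/2}$, the two label exponents are at least $b_0$ and $(\sqrt{\chi E'}-\sqrt{b_0})^2$.

The payload has $n'=n-m$ channel uses and power $P'=(nP-NE')/n'$. At fixed rate, $C(P')\to C(P-E')>R$, so its error probability can be made to vanish.

Near capacity, draw codewords from $\mathcal N(0,P'I)$ conditioned on $n'P'-1\le|\mathbf x|^2\le n'P'$. The conditioning event has probability of order $n^{-1/2}$. Hence the induced output law is at most $O(\sqrt n)$ times $\mathcal N(0,(1+P')I)$. Threshold decoding with this reference law has error probability at most

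$$\sup_{\mathbf x}\Pr[\imath(\mathbf x;Y^{n'})\le\log M+\eta N]+O(\sqrt n)e^{-\eta N}.$$

By rotation invariance, $\imath$ is distributed as an i.i.d. sum. Its variance is $nV+o(n)$ and its mean is

$$n'C(P')+O(1)=nC-\frac{E'}{2(1+P)}N+o(N).$$

As $E'/(2(1+P))<\Delta$, Lemma 7(i) applies for small $\eta$. The label error is negligible. Letting $E'\uparrow E$ and taking the closure proves the theorem. ∎

### C. Proof of Theorem 2

Name the labels $\sigma=\pm1$. Fix $v>4\overline\kappa$. Choose an admissible $\phi$, with associated $f$, and auxiliary channels $P^\sigma_{U|X}$ and numbers $\lambda_\sigma\ge0$ such that

$$\mathbb E\operatorname{Var}[\sigma\phi(Y)+\lambda_\sigma\imath(U;Y)\mid U,X]<v\qquad(\sigma=\pm1).$$

Fix $c>\eta>0$ with $c^2/2+2\eta<\Delta$. Put $\tau=n^{-t/2}$ and $G=n^{1-3t/4}$, so that

$$n\tau^2=N,\qquad N=o(G),\qquad G=o(n\tau).$$

*Codebooks.* For label $\sigma$, round the law $d^{-1}(1+\sigma c\tau f(x))P^\sigma_{U|X}(u|x)$ to a joint $n$-type. A subscript $\sigma$ denotes a quantity computed from this type and $W$. The output law is $Q_\sigma=d^{-1}(1+\sigma c\tau\phi)+O(1/n)$. By additivity,

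$$nI_\sigma(X;Y)=nC-nD(Q_\sigma\|Q)=nC-\tfrac12c^2N+o(N). \tag{5}$$

Draw $M_\sigma=\lceil\exp(nI_\sigma(U;Y)+G)\rceil$ cloud centers independently and uniformly from the type class of $U$. Distribute the $M$ payloads among them as evenly as possible. Draw each codeword independently and uniformly from the conditional type class of its center. The two codebooks are independent.

*Decoder.* Decide label $\sigma$ if both of the following hold, and erase if neither label qualifies.

- (D1) $\sigma\sum_k\phi(y_k)\ge(c-\eta)n\tau$.
- (D2) Every center $\mathbf u$ of label $-\sigma$ satisfies $\sum_k\imath_{-\sigma}(u_k;y_k)\le nI_{-\sigma}(U;Y)+2G$.

Then output the unique payload, if there is one, whose codeword $\mathbf x$ and center $\mathbf u$ satisfy the following.

- (D3) $\log[W^n(\mathbf y|\mathbf x)/Q_\sigma^n(\mathbf y)]>\log M+\eta N$.
- (D4) $\log[W^n(\mathbf y|\mathbf x)/P^n_{\sigma,Y|U}(\mathbf y|\mathbf u)]>\log(M/M_\sigma)+\eta N$.

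*Undetected label errors.* Suppose that $(\mathbf u,\mathbf x)$ with label $\sigma$ is sent and $-\sigma$ is decided. By (D1), $\sigma\sum_k\phi(Y_k)$ lies at least $(2c-\eta)n\tau-O(1)$ below its mean. By (D2), $\sum_k\imath_\sigma(u_k;Y_k)$ lies at most $2G$ above its mean. Therefore

$$\sum_k\big[\sigma\phi(Y_k)+\lambda_\sigma\imath_\sigma(u_k;Y_k)\big]$$

lies at least $(2c-\eta-o(1))n\tau$ below its mean. Its terms are independent and bounded, and its variance is at most $nv$ for large $n$. Bernstein's inequality bounds the probability by

$$\exp\Big(-\frac{(2c-\eta)^2}{2v}N+o(N)\Big). \tag{6}$$

This holds for every codebook and every message.

*Total error.* The probabilities that the transmitted message fails (D1), (D3) or (D4) depend only on the joint type.

- Failure of (D1) has probability $e^{-\Omega(N)}$, by Hoeffding's inequality.
- The threshold in (D4) is $G-O(N)$ below the mean. Its failure probability is $e^{-\Omega(G^2/n)}$, which is negligible.
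- Failure of (D3) is covered by (5) and Lemma 7(i).

For the remaining events, recall that the uniform law on a type class, or on a conditional type class, is at most $n^{O(1)}$ times the corresponding product law. Apply Markov's inequality to each likelihood ratio and take union bounds. Averaged over the codebooks, (D2) fails with probability at most $n^{O(1)}e^{-G}$. A codeword of the correct label in another cloud passes (D3), or another codeword in the same cloud passes (D4), with probability at most $n^{O(1)}e^{-\eta N}$.

Hence some pair of codebooks makes these remaining probabilities negligible for both labels. Finally let $\eta\downarrow0$, $c^2\uparrow2\Delta$ and $v\downarrow4\overline\kappa$ in (6). ∎

### D. Proof of Theorem 3

Consider a sequence of codes achieving $(b_0,b)$. Append one coordinate, ignored by the decoder, so that every codeword has energy exactly $(n+1)P$.

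*Step 1 (Conditioning).* Use the reference law $Q_n=\mathcal N(0,LI)$, with $L=1+P$ near capacity and $L=e^{2R}$ at fixed rate. For every codeword, $\imath(\mathbf x;Y)$ is distributed as the same sum of $n+1$ i.i.d. terms, each of mean

$$\tfrac12\Big(\log L-1+\frac{1+P}{L}\Big).$$

Near capacity, each term has mean $C$ and variance $V$. Take $\gamma=(n+1)C-(z-\eta)N$ and use Lemma 7(ii). At fixed rate, take $\gamma$ to be the mean of the sum plus $\eta n$ and use the law of large numbers. In all cases Lemma 8 gives laws $\pi_s$ with

$$\pi_s(\mathcal D_s)=1,\qquad\pi_s\le e^{o(N)}F_s,\qquad \pi_s\le\exp\Big[\Big(\frac E{2L}+\eta+o(1)\Big)N\Big]Q_n. \tag{7}$$

*Step 2 (Finding two close labels).* Let $K_0=K$ if $K$ is fixed, and otherwise let $K_0\ge2$ be any fixed integer. Let $v_1,\dots,v_{K_0}$ be the Föllmer drifts of $\pi_1,\dots,\pi_{K_0}$, built on one Brownian motion as in Appendix A.

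Fix $E'>E$. Apply Theorem 9(a) with $k=\sqrt N$ and with $\eta,\delta$ small. By (7), with probability tending to one, $L\|v_s\|^2\le E'N$ for all $s\le K_0$. On every sample path,

$$\sum_{s<s'}\|v_s-v_{s'}\|^2\le K_0\sum_s\|v_s\|^2.$$

Put $b'=K_0E'/(K_0-1)$. For each large $n$ there is therefore a deterministic pair $s\ne s'$ for which the event

$$\mathcal A=\{\tfrac L2\|v_s-v_{s'}\|^2\le b'N\}$$

has probability at least $K_0^{-2}$.

*Step 3 (Interpolating).* Fix $\theta\in[0,1]$, and put $u=(1-\theta)v_s+\theta v_{s'}$ and $b''=(1+\delta)b'$. Let $Y^u$ be the endpoint defined in Appendix A. One of the events $\mathcal A\cap\{Y^u\in\mathcal D_s\}$ and $\mathcal A\cap\{Y^u\notin\mathcal D_s\}$ has probability at least $K_0^{-2}/2$. Theorem 9(b), again with $k=\sqrt N$, gives respectively

$$F_{s'}(\mathcal D_s)\ge e^{-(1-\theta)^2b''N-o(N)}\qquad\text{or}\qquad F_s(\mathcal D_s^c)\ge e^{-\theta^2b''N-o(N)}.$$

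One alternative occurs for infinitely many $n$, and averaging over labels costs only a factor $K=e^{o(N)}$. Thus

$$b\le(1-\theta)^2b''\qquad\text{or}\qquad b_0\le\theta^2b''.$$

For $\theta=0$ the first alternative holds, because $Y^u\sim\pi_s$. Hence $b_0\le b\le b''$. If $b_0>0$, let $\theta\uparrow\sqrt{b_0/b''}$, which excludes the second alternative. In either case $\sqrt{b_0}+\sqrt b\le\sqrt{b''}$.

Let $\delta\downarrow0$ and $E'\downarrow E$, and let $K_0\to\infty$ if $K\to\infty$. This proves (2). ∎

### E. Proof of Theorem 4

Let $T$ be the kernel of a maximal coupling of $\xi W$ and $r$. Since $\xi W\ge w$, it changes any given symbol with probability at most $\|\xi W-r\|_1/(2w)$. Bounding divergence by $\chi^2$-divergence and using Pinsker's inequality,

$$D(W_xT\|W_x)\le\frac{\|\xi W-r\|_1^2}{w^3}\le\frac4{w^3}\big[D(\xi W\|Q)+D(r\|Q)\big].$$

So $\underline\kappa\ge w^3/8$.

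With reference law $Q^n$, the information density of every codeword is an i.i.d. sum with mean $nC$ and variance $nV$. Lemmas 7(ii) and 8, with $\gamma=nC-(z-\eta)N$, give

$$D(\tilde P_s\|P_{X^nY^n|S=s})=o(N),\qquad D(\pi_s\|Q^n)\le(\Delta+\eta+o(1))N.$$

Since $\pi_2(\mathcal D_2)=1$, data processing and Theorem 10 in Appendix B yield

$$-\log F_1(\mathcal D_2)\le D(\pi_2\|F_1)\le\frac{(1+\eta)(\Delta+\eta)}{\underline\kappa}N+o(N).$$

Let $\eta\downarrow0$. ∎

### F. Proof of Corollary 6

Use symbols $\pm1$ and put $\rho=1-2p$. Theorems 2 and 4 give $\underline\kappa\le\kappa\le\overline\kappa$.

*Upper bound.* For $0<\alpha<1/2$, choose $U$ so that $\mathbb E[X|U]$ equals $1$ with probability $\alpha$ and $-\alpha/(1-\alpha)$ otherwise. Put $A=\operatorname{artanh}(\rho\,\mathbb E[X|U])$. Then $\imath(U;Y)$ is $AY$ plus a function of $U$. Use this $U$ for $\phi(y)=-y$ and its mirror image for $\phi(y)=y$. Since $\operatorname{Var}[Y|X]=4p(1-p)$,

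$$\overline\kappa\le p(1-p)\,\mathbb E(1-\lambda A)^2\qquad(\lambda\ge0).$$

Strict convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\mathbb EA>0$. A small $\lambda>0$ therefore proves $\overline\kappa<p(1-p)$.

With $\lambda=1/\operatorname{artanh}\rho$, the expectation tends to $1-\alpha$ as $p\to0$. Letting $\alpha\uparrow1/2$ gives $\limsup_{p\to0}\overline\kappa/p\le1/2$.

*Lower bound.* Identify a binary law with its mean, and let $\psi(r)=D(r\|Q)$. Then $\psi''(r)=1/(1-r^2)$ and $\psi(r)\ge r^2/2$. Let $s$ be the mean of $\xi W$. By symmetry assume $r\ge s$.

Let $T$ replace the output by $+1$ with probability $\theta=(r-s)/(1-s)$, and put $c(\theta)=D(WT\|W\mid\xi)$. Then $c(0)=c'(0)=0$. With $X\sim\xi$ and $\omega=(1-\rho X)/(1+\rho X)$, differentiation and Jensen's inequality give

$$c''(\theta)=\frac1{1-\theta}\,\mathbb E\frac{\omega}{1+\theta\omega}\le\frac{\bar\omega}{(1-\theta)(1+\theta\bar\omega)},\qquad\bar\omega=\frac{1-2s+\rho^2}{1-\rho^2}.$$

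The bound increases with $\bar\omega$. Put $\Lambda=(1+\rho^2)/(1-\rho^2)\ge1$.

If $s\ge0$, then $\bar\omega\le\Lambda$ and $c''\le\Lambda/(1-\theta^2)$. Hence $c\le\Lambda\psi(\theta)\le\Lambda\psi(r)$.

If $s<0$, then $\bar\omega\le\Lambda(1-s)^2$. Regarding $c$ as a function of $r$, we get $d^2c/dr^2\le\Lambda/H(r)$, where

$$H(r)=(1-\theta)\big(1+\theta(1-s)^2\big)=(1-r)\Big(\frac1{1-s}+r-s\Big)\ge1-r^2.$$

Also $H$ is concave, with $H(s)=1$ and $H(0)\ge1$, so $H\ge1$ on $[s,0]$. Integrating twice gives $c\le\Lambda s^2/2$ for $r\le0$, and $c\le\Lambda(s^2/2+|s|r+\psi(r))$ for $r>0$.

In all cases $c\le2\Lambda(\psi(s)+\psi(r))$. Thus $\underline\kappa\ge1/(4\Lambda)$, which is the lower bound in (4). Both limits follow. ∎

## V. Conclusion and Future Work

A short label can be protected at a fraction of the price in (1). On the Gaussian channel, no code improves on the exponents of a header carrying the spare energy. On a low-noise BSC, the asymptotically optimal scheme found here spreads the bit over the entire block.

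Two questions remain open.

1. What is the exact price for a fixed BSC? Additional superposition layers would supply additional vetoes and may improve Theorem 2.
2. What is the Gaussian tradeoff when $\log K$ is of the same order as $N$? The label then contributes to the rate at leading order, and our converse uses only finitely many labels.

## Appendix A. A Comparison Inequality for Gaussian Mixtures

Let $L\ge1$ and $Q_n=\mathcal N(0,LI)$. Let $(B_r)_{0\le r\le L}$ be a standard Brownian motion of the same dimension. A *drift* is a progressively measurable process $u$ with $\|u\|^2:=\int_0^L|u_r|^2dr<\infty$ almost surely. Note that $\|u\|$ is random. Put

$$Y^u=B_L+\int_0^Lu_r\,dr,\qquad\Xi(u)=\int_0^Lu_r\cdot dB_r+\tfrac12\|u\|^2.$$

We use two standard facts.

*Change of measure.* For every drift $u$ and Borel function $g\ge0$,

$$\mathbb E\big[g(Y^u)e^{-\Xi(u)}\big]\le\int g\,dQ_n. \tag{8}$$

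Indeed, Girsanov's theorem gives equality for $u$ stopped when its energy reaches $j$. Restrict to $\{\|u\|^2<j\}$ and let $j\to\infty$.

*Föllmer's drift* [15], [16]. If a probability law $\pi$ has bounded density $h=d\pi/dQ_n$, there is a drift $v$ with

$$Y^v\sim\pi,\qquad\Xi(v)=\log h(Y^v)\ \text{ a.s.},\qquad\mathbb E\|v\|^2=2D(\pi\|Q_n). \tag{9}$$

It is $v_r=\nabla\log h_r(X_r)$, where $h_r(x)=\mathbb Eh(x+B_{L-r})$ and $dX_r=v_r\,dr+dB_r$ with $X_0=0$. Weighting Wiener measure by $h(X_L)$ gives a weak solution. The coefficient is smooth for $r<L$, so pathwise uniqueness holds, and the solution is strong by the Yamada–Watanabe theorem. We may therefore build the drifts of several laws on the same $B$.

**Theorem 9.** *Let $F$ be a finite mixture of laws $\mathcal N(\mathbf x,I)$. Let $\pi$ be a probability law with $\pi\le e^\alpha Q_n$ and $\pi\le e^\beta F$, and let $v$ be its drift. Fix $0<\delta<1$ and $k>0$.*

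*(a) With probability at least $1-e^{-k}$, we have $\frac{1-\delta}2\|v\|^2\le\alpha+k/\delta$.*

*(b) For every drift $u$, Borel set $\mathcal D$ and $\ell\ge0$,*

$$F(\mathcal D)\ge\Big(\Pr\big[Y^u\in\mathcal D,\ \tfrac L2\|u-v\|^2\le\ell\big]-e^{-k}\Big)\exp\Big(-(1+\delta)\ell-\frac{2\beta+k}\delta\Big).$$

*Proof.* (a) By (8) and Markov's inequality, $\Xi(\delta v)\ge-k$ with probability at least $1-e^{-k}$. By (9), $\Xi(v)\le\alpha$. Now use $\Xi(v)-\Xi(\delta v)/\delta=\frac{1-\delta}2\|v\|^2$.

(b) Let $f=dF/dQ_n$ and $\Gamma(u)=\Xi(u)-\log f(Y^u)$. By (8), for every drift $u$ and Borel set $\mathcal D$,

$$\mathbb E\big[\mathbf 1\{Y^u\in\mathcal D\}e^{-\Gamma(u)}\big]\le F(\mathcal D). \tag{10}$$

In particular, $\Pr[\Gamma(u)<-k]\le e^{-k}$ for every drift. By (9), $\Gamma(v)\le\beta$ almost surely.

The function $\log f(y)+\frac12(1-1/L)|y|^2$ is a log-sum-exp of affine functions, hence convex. Put $\zeta=u-v$, and note that $|\int_0^L\zeta_r\,dr|^2\le L\|\zeta\|^2$. On each sample path,

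$$\frac{d^2}{d\theta^2}\Gamma(v+\theta\zeta)\le\|\zeta\|^2+(L-1)\|\zeta\|^2=L\|\zeta\|^2.$$

So $\Gamma(v+\theta\zeta)-\frac L2\|\zeta\|^2\theta^2$ is concave in $\theta$. Comparing its values at $-\delta$, $0$ and $1$ gives

$$\Gamma(u)\le(1+\delta)\frac L2\|\zeta\|^2+\frac{(1+\delta)\Gamma(v)-\Gamma(v-\delta\zeta)}\delta. \tag{11}$$

Outside an event of probability at most $e^{-k}$, the last fraction is at most $(2\beta+k)/\delta$. Substitute this into (10). ∎

*Remark.* Inequality (11) holds for every $\delta>0$. Let $u$ and $v$ be the drifts of any laws $\nu$ and $\pi$ with bounded $Q_n$-densities. By (10) and Jensen's inequality, $\mathbb E\Gamma(v-\delta\zeta)\ge0$. Taking expectations and optimizing over $\delta$ gives the dimension-free bound

$$\sqrt{D(\nu\|F)}\le\sqrt{D(\pi\|F)}+\sqrt L\Big(\sqrt{D(\pi\|Q_n)}+\sqrt{D(\nu\|Q_n)}\Big).$$

## Appendix B. A Comparison Inequality for Additive DMCs

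**Theorem 10.** *For each $\eta>0$ there is a constant $c_\eta$, depending only on $\eta$ and $W$, with the following property. Let $\mu$ be an input law, $\nu$ an output law, and $\tilde P$ a joint law with output marginal $\pi$, all of length $n$. With $\beta=D(\tilde P\|\mu\times W^n)$,*

$$D(\nu\|\mu W^n)\le\frac{1+\eta}{2\underline\kappa}\big[D(\pi\|Q^n)+D(\nu\|Q^n)\big]+c_\eta\beta.$$

*Proof.* For a fixed positive law $g$ and $\eta>0$, there is a constant $c$ such that all laws $r,r'$ satisfy

$$D(r\|g)\le(1+\eta)D(r'\|g)+c\|r-r'\|_1^2. \tag{12}$$

To see this, choose a small $\varepsilon>0$. If $\|r-r'\|_1\le\varepsilon\|r'-g\|_1$, the first term suffices, by Taylor's theorem near $g$ and uniform continuity away from $g$. Otherwise the second term suffices, since $D(r\|g)\le\|r-g\|_1^2/\min g$.

*The coupling.* Assume $\beta<\infty$. Draw $(X^n,Y^n)\sim\tilde P$, and let $\tilde W_i$ be the law of $Y_i$ given $(X^n,Y^{i-1})$. The chain rule and Pinsker's inequality give

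$$\sum_i\mathbb E\|\tilde W_i-W_{X_i}\|_1^2\le2\beta. \tag{13}$$

We build $\hat Y_1,\dots,\hat Y_n$ successively. Given $\hat Y^{i-1}$, let $\xi_i$ and $q_i$ be the conditional laws of $X_i$ and $Y_i$, and put $r_i=\nu(\cdot|\hat Y^{i-1})$. Obtain $\hat Y_i$ by passing $Y_i$ through two kernels, using fresh randomness.

The first kernel, $R_i$, keeps its input with probability $1-\theta_i$, where $\theta_i=\min\{1,\|q_i-\xi_iW\|_1/w\}$. Otherwise it draws a new symbol. Because $(1-\theta_i)q_i\le\xi_iW$, the law of this symbol can be chosen so that $q_iR_i=\xi_iW$.

The second kernel, $T_i$, attains the minimum in (3) for $(\xi_i,r_i)$. It is the identity if $r_i=\xi_iW$.

By construction, $\hat Y^n\sim\nu$, and $(X^n,Y_i)-Y^{i-1}-\hat Y^{i-1}$ is a Markov chain. In particular,

$$q_i-\xi_iW=\mathbb E[\tilde W_i-W_{X_i}\mid\hat Y^{i-1}].$$

Jensen's inequality and (13) now give

$$\sum_i\mathbb E\|q_i-\xi_iW\|_1^2\le2\beta,\qquad\sum_i\mathbb E\|\tilde W_iR_iT_i-W_{X_i}T_i\|_1^2=O(\beta). \tag{14}$$

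*Its cost.* By data processing, the chain rule and convexity,

$$D(\nu\|\mu W^n)\le D(P_{X^n\hat Y^n}\|\mu\times W^n)\le\beta+\sum_i\mathbb ED(\tilde W_iR_iT_i\|W_{X_i}).$$

Apply (12) and (14), then the definition (3), and then (12) and (14) again:

$$\begin{aligned}D(\nu\|\mu W^n)&\le(1+\eta)\sum_i\mathbb ED(WT_i\|W\mid\xi_i)+O(\beta)\\&\le\frac{(1+\eta)^2}{2\underline\kappa}\sum_i\mathbb E\big[D(q_i\|Q)+D(r_i\|Q)\big]+O(\beta).\end{aligned}$$

The Markov chain and convexity give $\sum_i\mathbb ED(q_i\|Q)\le D(\pi\|Q^n)$. The chain rule gives $\sum_i\mathbb ED(r_i\|Q)=D(\nu\|Q^n)$. All implied constants depend only on $\eta$ and $W$, so renaming $\eta$ finishes the proof. ∎
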